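# The Minimax Regret of Bandit Convex Optimization with Sparse and Low-Rank Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit convex optimization when the benchmark decision is sparse but the losses may depend on all $d$ coordinates. For every $2\le s\le d$, the minimax regret against $s$-sparse comparators and an adaptive adversary is $\tilde\Theta(d\sqrt{sT})$, once the horizon $T$ is polynomially large. Against $n\times n$ matrices of rank $s$ it is $\tilde\Theta(n^{5/2}\sqrt{sT})$. Both rates hold on every $\ell_p$ or Schatten ball. The upper bounds follow from a method with regret $\tilde O(d\sqrt{T\log N})$ against any $N$ experts. The lower bounds use a convex loss whose sparse minimizer is nearly invisible from every query point.

## 1 Introduction

Bandit convex optimization models decisions for which only the cost of the chosen action is observed, as in pricing, resource allocation and system tuning. Its regret grows quickly with the number of variables. Often, however, a good decision uses few of them. A manager may want to match the best allocation among $s$ of $d$ suppliers, although an order from any supplier affects the cost.

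The main results on high-dimensional zeroth-order optimization impose sparsity on the loss or its gradients, which excludes this example. If only the decision is sparse, one can ignore the sparsity and obtain regret $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). A learner who knew the support would have regret $\tilde O(s^{3/2}\sqrt T)$. To our knowledge, the correct rate between these two has been open.

We determine it up to logarithmic factors. First, we give a method with regret $O(d\log T\sqrt{T\log N})$ against $N$ experts on any convex body. This yields $\tilde O(d\sqrt{kT})$ for sparse or low-rank comparators with $k$ degrees of freedom. Second, we prove matching lower bounds at every sparsity $s\ge2$ and every rank. Thus sparsity replaces a factor $\sqrt d$ of the general rate by $\sqrt k$, while the remaining factor $d$ is already necessary at $s=2$.

## 2 Preliminaries

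Let $K\subset\mathbb R^d$ be a convex body. In round $t\le T$, an adversary chooses a continuous convex $f_t:K\to[0,1]$. Simultaneously the learner chooses $X_t\in K$, and then observes $Y_t=f_t(X_t)$. An *adaptive* adversary may use $X_1,\dots,X_{t-1}$, and an *oblivious* one may not. For a comparator class $\mathcal C\subset K$, define
$$\mathfrak R_T(\mathcal C)=\inf_{\text{learner}}\ \sup_{\text{adaptive adversary}}\ \mathbb E\Big[\sum_t f_t(X_t)-\inf_{x\in\mathcal C}\sum_t f_t(x)\Big].$$
The learner may play outside $\mathcal C$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the Schatten norm. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide powers of $\log T$. Throughout, $T\ge2$.

## 3 Related work

We discuss general convex bandits, structured problems, and the origins of our tools.

**Bandit convex optimization.** The problem goes back to Kleinberg (2004) and Flaxman et al. (2005). Bubeck and Eldan (2016) proved $\mathrm{poly}(d)\sqrt T$ regret, Lattimore (2020) obtained $\tilde O(d^{5/2}\sqrt T)$, and Bakhtiari et al. (2026) obtained $\tilde O(d^{3/2}\sqrt T)$. Rajaraman and Han (2026) prove an $\Omega(d^{4/3}\sqrt T)$ lower bound for a fixed noisy loss.

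Bakhtiari et al. (2025) bound the information ratio from below by hiding a minimizer under a quadratic. He and Zhang (2026) report a lower bound of order $d^{3/2}\sqrt T/\log d$, due to mt0-svg, that builds on this construction. These two are the closest precedents for our lower bound. They concern unrestricted comparators.

**Sparsity in bandit optimization.** Wang et al. (2018) obtain logarithmic dependence on $d$, at slower rates in $T$, when the loss or its gradients are sparse. Lattimore (2021) treats ridge losses. For linear losses, the regret is $O(\sqrt{dT\log N})$ with $N$ actions (Bubeck et al., 2012), and $\tilde O(\sqrt{sdT})$ for a fixed $s$-sparse loss (Abbasi-Yadkori et al., 2012).

**Our work.** The method uses exponential weights with a variance bonus (Auer et al., 2002). Its loss estimates are Gaussian surrogates in the tradition of Bubeck et al. (2017) and Lattimore and György (2023). We fit the Gaussians by robust location and scatter equations (Maronna, 1976) and mix several of them, much as Lattimore (2020) mixes exploratory distributions. The lower bound modifies the hidden minimizer of Bakhtiari et al. (2025). It controls the posterior by a conditioning argument related to correlation rounding (Raghavendra and Tan, 2012).

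## 4 Structure

We treat vectors as diagonal matrices, so that sparsity becomes rank and $\|\cdot\|_p$ becomes the $\ell_p$ norm.

**Assumption 1 (Sparse decisions).** The body $K$ lies in one of the following spaces $\mathbb V$. The comparator class is $\mathcal C_s=\{x\in K:\operatorname{rank}x\le s\}\ne\emptyset$, where $1\le s\le n$.

| Case | $\mathbb V$ | Dimension $d$ | Degrees of freedom $k$ |
|---|---|---|---|
| Vectors | diagonal $n\times n$ matrices | $n$ | $s$ |
| Matrices | symmetric $n\times n$ matrices | $n(n+1)/2$ | $sn$ |

**Assumption 2 (Action set and horizon).** Let $\Delta=\{x\in\mathbb V:x\succeq0,\ \operatorname{tr}x\le1\}$. For some $R\ge1$,
$$\Delta\subset K\subset\{x:\|x\|_1\le R\},\qquad T\ge(dR)^4 .$$

**Interpreting Assumption 2.** It covers $\Delta$ itself and every $\ell_p$ or Schatten unit ball, with $R\le n$. After rescaling, it covers any body with the origin in its interior, for $T$ large enough. Neither assumption restricts the losses.

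### 4.1 Implications for decisions

Sparsity enters the upper bound only through the number of comparators needed.

**Proposition 1 (Few comparators suffice).** In each case below there is a set of $N$ points of $K$, with $\log N\le Ck\log(dT)$, whose best point has cumulative loss at most $1$ above that of the best comparator.

1. Assumption 1 holds for vectors, and $K$ is arbitrary.
2. Assumptions 1 and 2 hold for matrices.
3. $\mathcal C=K\subset\mathbb R^d$ is arbitrary, and all losses depend on the same $k$ unknown coordinates.

Next we fit an ellipsoid to a distribution on comparators, giving less weight to distant points.

**Proposition 2 (Balanced ellipsoid).** Let $\nu$ be a distribution on points $x_1,\dots,x_N$ of norm at most $d$, and let $0<\lambda\le1$. There are $m\in\operatorname{conv}\{x_i\}$ and $\lambda^2I\preceq\Gamma\preceq9d^3I$ such that
$$w_i=\min\{1,\,1/|\Gamma^{-1/2}(x_i-m)|\},\qquad v_i=w_i\Gamma^{-1/2}(x_i-m)$$
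satisfy $|v_i|\le1$ and
$$\sum_i\nu_iv_i=0,\qquad 2d\sum_i\nu_iv_iv_i^\top=I-\lambda^2\Gamma^{-1},\qquad\sum_i\nu_iw_i\ge\tfrac12. \tag{1}$$

## 5 Method

We state the method for $N\ge2$ experts, each of whom recommends a point of $K$ at the start of every round. A fixed comparator is a constant expert.

By John's theorem, we choose affine coordinates in which $K$ contains the unit ball and lies in the ball of radius $d$, both centered at $0$. In a given round, $x_i$ denotes the recommendation of expert $i$ multiplied by $1-1/T$. Set
$$L=10\sqrt{\log T},\qquad\lambda=T^{-6},\qquad\eta=\frac{1}{dL^2}\sqrt{\frac{\log N}{T}},\qquad\gamma=64\sqrt{\frac{\log N}{T}}.$$
Given the output of Proposition 2, define
$$\psi_i(z)=w_i+4dL\langle v_i,z\rangle+4d\big(\langle v_i,z\rangle^2-|v_i|^2\big)-2w_i\big(|z|^2-d\big).$$
Let $\bar\psi_i$ be $\psi_i$ clipped to $[-16dL^2,16dL^2]$.

**Algorithm 1: Peeling**

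1. Input a distribution $p$ on experts. Set $\alpha_{1,i}=1$ for all $i$, and $j=1$.
2. Let $M_j=\sum_ip_i\alpha_{j,i}$. If $M_j\le\gamma$, stop with $J=j-1$ levels.
3. Apply Proposition 2 to $\nu_i=p_i\alpha_{j,i}/M_j$ to obtain $m_j,\Gamma_j,w_{j,i},\bar\psi_{j,i}$.
4. Set $\pi_j=\sum_ip_i\alpha_{j,i}w_{j,i}$ and $\alpha_{j+1,i}=\alpha_{j,i}(1-w_{j,i})$. Increase $j$ and return to step 2.

**Algorithm 2: Exponential weights with peeled Gaussians**

Start with $p$ uniform. In each round:

1. Run Algorithm 1. Draw level $j$ with probability $\pi_j$, and draw $Z\sim N(0,I)$.
2. Play the Euclidean projection of $m_j+\Gamma_j^{1/2}Z/(4dL)$ onto $\operatorname{conv}\{x_i\}$. Observe $Y$ and set $\hat\ell_i=Y\alpha_{j,i}\bar\psi_{j,i}(Z)/\pi_j$.
3. With the remaining probability $M_{J+1}$ no level is drawn. In that case play $x_1$ and set $\hat\ell=0$.
4. Set $V_i=32d^2L^2\sum_{j\le J}\alpha_{j,i}/\pi_j$ and $\tilde\ell_i=\hat\ell_i-\eta V_i$. Update $p_i\propto p_ie^{-\eta\tilde\ell_i}$.

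Each level estimates a fraction of each expert's loss from below. It accounts for at least half of the remaining weight, so there are only logarithmically many levels.

**Why not play only the comparators?** Suppose they are the vertices of a polytope. Any values in $[0,1]$ at the vertices extend to a convex loss on the polytope. A learner confined to the vertices therefore faces an unstructured $N$-armed bandit. Convexity helps only when the learner mixes many comparators.

## 6 Analysis

We state the guarantee for experts, its consequence for sparse decisions, and then the lower bounds. Proofs are in Appendix B.

**Theorem 1 (Regret against $N$ experts).** On any convex body and against any adaptive adversary, the expected regret of Algorithm 2 to the best expert in hindsight is at most $Cd\log T\sqrt{T\log N}$.

The entropy $\log N$ is separate from the estimation variance, which is $\tilde O(d^2)$ for every distribution on experts. Proposition 1 then gives the next result.

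**Theorem 2 (Upper bound).** In each case of Proposition 1, the minimax regret is at most $Cd\sqrt{kT}\log^{3/2}T$.

**Theorem 3 (Lower bound).** Suppose Assumptions 1 and 2 hold and $n$ exceeds a universal constant. In the vector case, suppose $s\ge2$.

(a) $\ \mathfrak R_T(\mathcal C_s)\ge c\,d\sqrt{kT}\big/\big(\log^2d\,\sqrt{\log T}\big)$.

(b) In the vector case, an oblivious adversary can force regret $c\,d\sqrt{T/\log T}$. When $K=\Delta$, it can do so with losses that depend on two fixed coordinates.

Part (a) uses two devices. We bound the gradients of the loss in $\|\cdot\|_\infty$, so that a query concentrated on a few coordinates gains little. We also let the adversary condition the posterior whenever a linear statistic develops a heavy tail. This conditioning reveals no more information than the learner has already collected.

Theorems 2 and 3 give the rates announced in the abstract:
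$$\mathfrak R_T(\mathcal C_s)=\tilde\Theta\big(d\sqrt{sT}\big)\ \text{ for vectors},\qquad\mathfrak R_T(\mathcal C_s)=\tilde\Theta\big(n^{5/2}\sqrt{sT}\big)\ \text{ for matrices}.$$

There are two further consequences, both for $T\ge d^4$.

- The hard vector instances use at most $d^s$ comparators. Taking $s=\lfloor\log N/\log d\rfloor$ shows that Theorem 1 is tight up to logarithms for $d^2\le N\le2^d$.
- For losses that depend on a constant number $s\ge2$ of unknown coordinates, the worst-case rate over convex bodies is $\tilde\Theta(d\sqrt T)$. The $\sqrt{dT}$ rate of sparse linear bandits therefore does not extend to convex losses.

## References

- Abbasi-Yadkori, Pál and Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS.
- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
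- Bakhtiari, Jamieson, Lattimore and Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- Bakhtiari, Lattimore and Szepesvári (2025). Thompson sampling for bandit convex optimisation. COLT.
- Ball, Carlen and Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math.
- Bubeck, Cesa-Bianchi and Kakade (2012). Towards minimax policies for online linear optimization with bandit feedback. COLT.
- Bubeck and Eldan (2016). Multi-scale exploration of convex functions and bandit convex optimization. COLT.
- Bubeck, Lee and Eldan (2017). Kernel-based methods for bandit convex optimization. STOC.
- Flaxman, Kalai and McMahan (2005). Online convex optimization in the bandit setting. SODA.
- He and Zhang (2026). Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA.
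- Kleinberg (2004). Nearly tight bounds for the continuum-armed bandit problem. NeurIPS.
- Lattimore (2020). Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475.
- Lattimore (2021). Minimax regret for bandit convex optimisation of ridge functions. arXiv:2106.00444.
- Lattimore and György (2023). A second-order method for stochastic bandit convex optimisation. COLT.
- Maronna (1976). Robust M-estimators of multivariate location and scatter. Ann. Statist.
- Meckes (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Raghavendra and Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA.
- Rajaraman and Han (2026). The price of hidden curvature. arXiv:2607.18652.
- Wang, Du, Balakrishnan and Singh (2018). Stochastic zeroth-order optimization in high dimensions. AISTATS.

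## Appendix A: Further discussion

The factor $\sqrt k$ in Theorem 3(a) uses an adaptive adversary, although its comparator is drawn before play. For oblivious adversaries and sparse vectors, our bounds match up to logarithms only when $s$ is polylogarithmic. Algorithm 2 enumerates the experts and solves a fixed-point equation, and we make no claim of computational efficiency.

## Appendix B: Proofs

Facts 1–4 are listed in Section B.4.

### B.1 Proofs of structural results

**Proof of Proposition 1.** Translate so that the John center of $K$ is the origin. Then $K-K\subset2dK$. Let $\epsilon=1/(2dT)$. If $x\in K$ and $x'-x\in\epsilon(K-K)$, then $z=(T-1)(x'-x)\in K$ and
$$(1-1/T)x'=(1-1/T)x+z/T.$$
Hence $f((1-1/T)x')\le f(x)+1/T$ for every loss $f$. It suffices to shrink an $\epsilon$-net of the comparators in the norm with unit ball $K-K$.

In case 1, a volume argument gives a net of size $(1+2/\epsilon)^s$ for each of the at most $d^s$ supports.

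In case 2, $K-K$ contains the nuclear unit ball. Discretizing $s$ eigenvalues and eigenvectors gives a net of size $(CnR/\epsilon)^{Cns}$, and $R\le T$.

In case 3, for each projection $P$ onto $k$ coordinates, take an $\epsilon$-net of $PK$ in the norm of $P(K-K)$ and lift it to $K$. The same calculation applies in $PK$. ∎

**Proof of Proposition 2.** Regard $w_i$ as a continuous positive function of $(m,\Gamma)$. The map
$$(m,\Gamma)\mapsto\Big(\frac{\sum_i\nu_iw_ix_i}{\sum_i\nu_iw_i},\ \ \lambda^2I+2d\sum_i\nu_iw_i^2(x_i-m)(x_i-m)^\top\Big)$$
sends the compact convex set $\operatorname{conv}\{x_i\}\times\{\lambda^2I\preceq\Gamma\preceq9d^3I\}$ continuously into itself. Brouwer's theorem gives a fixed point, which satisfies the two identities in (1). Taking a trace gives $\sum_i\nu_i|v_i|^2\le1/2$. Since $|v_i|=1$ whenever $w_i<1$, at least half of the mass has $w_i=1$. ∎

### B.2 Intermediate results

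**Lemma 1 (One Gaussian).** Suppose $d\le\sqrt T$. Fix a level of Algorithm 1, with distribution $\nu$. Let $Y$ be the loss observed when this level is played against a convex $f:K\to[0,1]$. Then, for every $i$,

(a) $\ \mathbb E\bar\psi_i(Z)^2\le32d^2L^2$;

(b) $\ \mathbb E[Y\bar\psi_i(Z)]\le w_if(x_i)+CT^{-3}$;

(c) $\ \sum_i\nu_i\mathbb E[Y\bar\psi_i(Z)]\ge\big(\sum_i\nu_iw_i\big)\mathbb EY-CT^{-3}$.

*Proof.* The constant, linear and centered quadratic parts of $\psi_i$ are orthogonal. Therefore
$$\mathbb E\psi_i^2\le1+16d^2L^2+2(16d^2+4d)\le32d^2L^2,$$
which gives (a).

*Removing the projection and clipping.* Subgradients of $f$ on $(1-1/T)K$ have norm at most $T$. Replace $f$ by the supremum of the corresponding supporting planes. This function is convex and $T$-Lipschitz on $\mathbb R^d$, and it agrees with $f$ on $(1-1/T)K$.

Put $X'=m+\Gamma^{1/2}Z/(4dL)$ and $\varphi(Z)=f(X')$. By (1),
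$$X'=m+\sum_i\nu_iw_i\Big(\frac12+\frac{\langle v_i,Z\rangle}{2L}\Big)(x_i-m)+\frac{\lambda^2\Gamma^{-1/2}Z}{4dL}.$$
Drop the last term and clip each $\langle v_i,Z\rangle$ to $[-L,L]$. The coefficient of $x_i-m$ then lies in $[0,\nu_i]$, so the resulting point is in $\operatorname{conv}\{x_i\}$. These changes have $L^2$ norm at most $\lambda+Cde^{-L^2/4}\le CT^{-6}$. Hence $\|Y-\varphi(Z)\|_{L^2}\le CT^{-5}$.

Moreover, $\bar\psi_i=\psi_i$ when $|\langle v_i,Z\rangle|\le L$ and $|Z|\le\sqrt d+L$. This fails with probability at most $3e^{-L^2/2}$. By Cauchy–Schwarz, it suffices to prove (b) and (c) with $\varphi(Z),\psi_i$ in place of $Y,\bar\psi_i$.

Let $F=\mathbb E\varphi(Z)$. Gaussian integration by parts gives
$$g:=\mathbb E[\varphi(Z)Z]=\mathbb E\nabla\varphi(Z),\qquad H:=\mathbb E[\varphi(Z)(ZZ^\top-I)]=\mathbb E[\nabla\varphi(Z)Z^\top].$$
Here $H\succeq0$, as it is the Hessian of a smoothed convex function. Thus
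$$\mathbb E[\varphi(Z)\psi_i(Z)]=w_iF+4dL\langle g,v_i\rangle+4d\,v_i^\top Hv_i-2w_i\operatorname{tr}H. \tag{2}$$

*Proof of (b).* Let $u=4dLv_i/w_i$, so that $\varphi(u)=f(x_i)$. Define
$$D(y)=\varphi(y)-\varphi(Z)-\langle\nabla\varphi(Z),y-Z\rangle\ge0,\qquad\tau=\langle v_i,Z\rangle/L.$$
Using $\varphi(0)\le F$, we have
$$\mathbb ED(u)=\varphi(u)-F-\langle g,u\rangle+\operatorname{tr}H,\qquad\mathbb ED(0)\le\operatorname{tr}H,\qquad\mathbb E[\tau(D(0)-D(u))]=v_i^\top Hu/L.$$
Consequently,
$$\mathbb E[(1+\tau)D(u)+(1-\tau)D(0)]\le f(x_i)-F-\langle g,u\rangle-v_i^\top Hu/L+2\operatorname{tr}H.$$
The integrand on the left is nonnegative when $|\tau|\le1$. Both $D(u)$ and $D(0)$ are at most $2T(2d+\sqrt d|Z|)$. Since $\mathbb P(|\tau|>1)\le2T^{-50}$, the left side is at least $-CT^{-3}$. Multiplying by $w_i$ and using (2) gives (b).

*Proof of (c).* By (1), the $\nu$-average of (2) is at least
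$$\Big(\sum_i\nu_iw_i\Big)F-2\lambda^2\operatorname{tr}(\Gamma^{-1}H).$$
Finally, $\operatorname{tr}(\Gamma^{-1}H)=\mathbb E\langle Z,\Gamma^{-1/2}\nabla f(X')\rangle/(4dL)\le T/\lambda$, so the error is at most $2T^{-5}$. ∎

**The prior for the lower bound.** Let $\theta$ be a uniformly random orthogonal projector of rank $s$ in $\mathbb V$. Call its law $q_0$. Its mean is $\mu_0=(s/n)I$. Let $G=\{g\in\mathbb V:\|g\|_\infty\le1\}$.

For $g\in G$, the variable $\langle g,\theta\rangle$ is subgaussian with variance proxy
$$b^2=C_0s^2/k,$$
where $C_0\ge1$ is universal. This follows from Fact 2. In the matrix case we use that $U\mapsto\langle g,U\theta_0U^\top\rangle$ is $2\sqrt s$-Lipschitz for a fixed rank-$s$ projector $\theta_0$. By Fact 4, every law $q$ with mean $\mu$ satisfies
$$\|\mu-\mu_0\|_1^2\le2b^2\,\mathrm{KL}(q\|q_0). \tag{3}$$

Set $a=17b\log n$. Call a law $q$ on these projectors *light* if its mean $\mu$ satisfies
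$$q(\langle g,\theta-\mu\rangle>a)\le n^{-8}\quad\text{for all }g\in G.$$
Given $\mu$, set $\beta=800a/n$ and define convex functions on $\mathbb V$:
$$h_0(y)=\max_{g\in G}\big[\langle g,y-\mu\rangle-\beta|g|^2\big],$$
$$h_\theta(y)=\max_{g\in G}\big[\langle g,y-\mu\rangle-\max\{\beta|g|^2,\ \langle g,\theta-\mu\rangle+a\}\big].$$
The definitions give
$$h_0\ge0,\qquad h_\theta(\theta)\le-a,\qquad-a\le h_\theta(y)\le\|y-\mu\|_1,\qquad0\le h_0-h_\theta\le2s+a. \tag{4}$$

**Lemma 2 (The minimizer is hidden from every query).** Suppose $s\le n/100$ and $a\le s/100$. Let $q$ be light, with $\|\mu-\mu_0\|_1\le s/100$. Then, for every $y\in\mathbb V$,
$$\Big(\mathbb E_{\theta\sim q}\big(h_0(y)-h_\theta(y)\big)^2\Big)^{1/2}\le\frac{Ca\log^2n}{d}.$$

*Proof.* Let $g$ attain the maximum in $h_0(y)$. Let $Q\in G$ be its spectral projector onto eigenvalues of absolute value above $1/2$. Neither depends on $\theta$. By lightness, with probability at least $1-2n^{-8}$,
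$$\langle g,\theta-\mu\rangle\le a\quad\text{and}\quad\langle Q,\theta-\mu\rangle\le a.$$
Fix such a $\theta$. If $\beta|g|^2\ge2a$, then $h_\theta(y)=h_0(y)$.

Otherwise $\operatorname{tr}Q\le4|g|^2\le n/100$, and so
$$\langle Q,\theta\rangle\le(s/n)\operatorname{tr}Q+\|\mu-\mu_0\|_1+a\le0.03s.$$
Put $P=I-Q$ and $W=P\theta P\in\mathbb V$. Then $0\preceq W\preceq P$ and $|W|^2\le\operatorname{tr}W\le s$. Since $\theta P\theta$ has rank at most $s$,
$$\langle W,\theta\rangle=|\theta P\theta|^2\ge(\operatorname{tr}P\theta)^2/s\ge0.94s.$$
Also $\langle W,\mu\rangle\le s^2/n+\|\mu-\mu_0\|_1\le0.02s$. Hence $\langle W,\theta-\mu\rangle\ge s/2$.

For $|\tau|\le1/2$ we have $g-\tau W\in G$, because $W$ acts only on the range of $P$, where $g$ has norm at most $1/2$. Along this segment, the objective defining $h_0(y)$ is a quadratic maximized at $\tau=0$. It therefore equals $h_0(y)-\beta\tau^2|W|^2$.

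Take $\tau=4a/s$ and $g'=g-\tau W$. Then $\langle g',\theta-\mu\rangle+a\le0$, so the objectives of $h_0$ and $h_\theta$ agree at $g'$. It follows that
$$h_0(y)-h_\theta(y)\le\frac{16\beta a^2}{s}\le Ca\log^2n\cdot\frac{s}{kn}\le\frac{Ca\log^2n}{d}.$$
By (4), the exceptional event adds at most $3s\sqrt{2n^{-8}}\le n^{-3}$ to the $L^2$ norm. This is at most $a/d$, because $a\ge n^{-1/2}$ and $d\le n^2$. ∎

**Disclosures.** Suppose $\theta\sim q_0$ is observed through a sequence of noisy experiments. Before each experiment, repeat the following while the posterior $q$ is not light. Choose $g$ for which $A=\{\langle g,\theta-\mu\rangle>a\}$ has $q(A)>n^{-8}$, and condition on the value of $\mathbf 1_A$. We take the first such $g$ in a fixed countable dense subset of $G$. One exists because $q(A)$ is lower semicontinuous in $g$.

**Lemma 3 (Disclosures are cheap).** Each run of disclosures ends almost surely. After the run preceding experiment $t$, the posterior mean satisfies
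$$\mathbb E\|\mu-\mu_0\|_1^2\le4b^2I_{\rm obs}.$$
Here $I_{\rm obs}$ is the sum, over earlier experiments, of the mutual information between $\theta$ and the outcome, conditional on everything preceding that outcome.

*Proof.* Let $r=1+1/\log n$, so that $\|\cdot\|_r\le\|\cdot\|_1\le e\|\cdot\|_r$. The posterior mean is a martingale. Hence $\Psi=\|\mu-\mu_0\|_r^2\le4s^2$ is a bounded submartingale.

Consider a disclosure with $q(A)=\rho>n^{-8}$. On $A$, the mean moves by at least $a$ in $\|\cdot\|_1$. By Fact 3, the expected increase of $\Psi$ is at least $\rho a^2/(e^2\log n)$. This is bounded away from zero, so the number of disclosures has finite mean.

The information disclosed is the entropy of $\mathbf 1_A$, which is at most $\rho\log(e/\rho)\le9\rho\log n$. Since $17^2>36e^2$, the expected increase of $\Psi$ is at least $4b^2$ times this information.

Let $I_{\rm dis}$ be the expected total information disclosed, which is therefore finite. By (3) and the chain rule,
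$$4b^2I_{\rm dis}\le\mathbb E\Psi\le\mathbb E\|\mu-\mu_0\|_1^2\le2b^2(I_{\rm obs}+I_{\rm dis}).$$
Thus $I_{\rm dis}\le I_{\rm obs}$, and the claim follows. ∎

### B.3 Proofs of main results

**Proof of Theorem 1.** The bound is trivial unless $d\le\sqrt T$ and $\gamma<1$. Shrinking the recommendations increases each expert's cumulative loss by at most $1$.

Condition on the past, the recommendations and the current loss $f$. By (1), $\pi_j=M_j-M_{j+1}\ge M_j/2$. Hence
$$J\le\log_2(2/\gamma)\le L^2,\qquad\pi_j\ge\gamma/2,\qquad\sum_j1/\pi_j\le4/\gamma.$$
The parameter choices then give
$$\eta|\hat\ell_i|\le\tfrac12,\qquad\eta^2V_i\le\tfrac12,\qquad\langle p,V\rangle\le64d^2L^4.$$
Sum Lemma 1 over the levels, using $\sum_j\alpha_{j,i}w_{j,i}\le1$ and $f\ge0$. With $\zeta=CT^{-2}$, we obtain
$$\mathbb E\hat\ell_i^2\le V_i,\qquad\mathbb E\hat\ell_i\le f(x_i)+\zeta,\qquad\mathbb EY\le\mathbb E\langle p,\hat\ell\rangle+\gamma+\zeta. \tag{5}$$
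In particular, $\mathbb E\langle p,\tilde\ell^2\rangle\le3\langle p,V\rangle$.

The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (5), gives $\mathbb Ee^{\eta(\tilde\ell_i-f(x_i)-\zeta)}\le1$. Restore the time index, multiply over rounds, sum over $i$ and apply Jensen's inequality:
$$\mathbb E\max_i\sum_t\big(\tilde\ell_{t,i}-f_t(x_{t,i})\big)\le\frac{\log N}{\eta}+T\zeta.$$
Combining this with Fact 1 and the last inequality in (5), the regret is at most
$$\frac{2\log N}{\eta}+4\eta T\cdot64d^2L^4+\gamma T+C\le CdL^2\sqrt{T\log N}.\qquad∎$$

**Proof of Theorem 2.** The bound is trivial if $d>T$. Otherwise apply Theorem 1 to the points from Proposition 1. ∎

**Proof of Theorem 3.** Both adversaries play
$$f_t=\tfrac12+\varepsilon\phi_t+\sigma\xi_t,\qquad\sigma=\frac1{16\sqrt{\log T}},$$
where the $\xi_t$ are independent standard Gaussians and $\phi_t$ is convex with $|\varepsilon\phi_t|\le1/4$ on $K$. The additive noise cancels in the regret. If ever $|\sigma\xi_t|>1/4$, the adversary plays the constant $1/2$ from that round on. This keeps the losses in $[0,1]$ and changes the expected regret by $O(T^{-6})$, so we analyze the unmodified game.

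*Part (b).* For a pair $e=\{i,j\}$ of distinct coordinates, define
$$\phi^0(x)=\min_{y\in\Delta}d|x-y|^2,\qquad\phi^e(x)=\min_{y\in\Delta}\big[d|x-y|^2-\min(y_i,y_j)\big].$$
These are convex, and $\phi^e\le-1/2$ at the 2-sparse point with $x_i=x_j=1/2$.

Let $z$ be the projection of $x$ onto $\Delta$. For $y\in\Delta$ we have $|x-y|^2\ge|x-z|^2+|y-z|^2$, and $\min(y_i,y_j)$ is 1-Lipschitz. Hence $\delta_e=\phi^0-\phi^e$ satisfies
$$0\le\delta_e(x)\le\min(z_i,z_j)+\frac1{4d}\le1.$$
Because $\sum_{i<j}\min(z_i,z_j)^2\le\sum_{i<j}z_iz_j\le1/2$, the average of $\delta_e(x)^2$ over pairs is at most $5/d^2$.

The adversary draws $e$ uniformly and uses $\phi_t=\phi^e$ with $\varepsilon=\sigma d/(10\sqrt T)$. This is admissible because $|\phi^e|\le dR^2$ on $K$ and $T\ge(dR)^4$.

Let $\mathbb P_e$ and $\mathbb P_0$ be the laws of play under $\phi^e$ and $\phi^0$. The average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_e)$ is at most $5T\varepsilon^2/(2\sigma^2d^2)=1/40$. By Pinsker's inequality, the average of $\mathbb E_e\delta_e(X_t)$ is at most $\sqrt5/d+1/8\le1/4$. Round $t$ costs at least $\varepsilon(1/2-\delta_e(X_t))$, so the expected regret is at least $\varepsilon T/4$.

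When $K=\Delta$, the same proof works with $\phi^0=0$ and $\phi^e(x)=-\min(x_i,x_j)$.

*Part (a).* Regret is monotone in $s$, so we may assume $s\le n/100$ at the cost of a constant. The condition $a\le s/100$ holds when $k\ge C_1\log^2n$, for a universal $C_1$. For matrices this is automatic when $n$ is large. For vectors with smaller $k$, part (b) already gives (a). We may therefore use Lemma 2.

The adversary draws $\theta\sim q_0$. The comparator is $\theta/s\in\Delta$, which has rank $s$. The adversary tracks the posterior $q$ of $\theta$ given all past actions, observations and disclosures. This posterior does not depend on the learner's policy, and $X_t$ is conditionally independent of $\theta$ given this history.

Before each round, the adversary makes disclosures until $q$ is light. Call the round *active* if then $\|\mu-\mu_0\|_1\le s/100$. In an active round it uses $\phi_t(x)=h_\theta(sx)$, defined with the current $\mu$. Otherwise it uses $\phi_t=0$. For a small universal $c_1$, choose $\varepsilon$ so that
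$$\varepsilon a=\frac{c_1\sigma d}{\log^2n}\sqrt{\frac kT}.$$
By (4), $|\phi_t|\le2sR$ on $K$. Since $s/a\le\sqrt k$ and $k\le d$, we get $|\varepsilon\phi_t|\le2c_1d^2R/\sqrt T\le1/4$.

In an active round, apply Fact 4 with the reference law $N(\tfrac12+\varepsilon h_0(sX_t),\sigma^2)$. By Lemma 2, the information gained is at most
$$\frac{\varepsilon^2}{2\sigma^2}\Big(\frac{Ca\log^2n}{d}\Big)^2\le\frac{Cc_1^2k}{T}.$$
Inactive rounds give no information. Lemma 3 now shows that, in every round,
$$\mathbb E\|\mu-\mu_0\|_1^2\le Cc_1^2b^2k=CC_0c_1^2s^2.$$
For small enough $c_1$, Markov's inequality makes each round active with probability at least $1/2$.

By (4) and Lemma 2, the conditional expected regret in an active round is
$$\varepsilon\,\mathbb E\big[h_\theta(sX_t)-h_\theta(\theta)\big]\ge\varepsilon a\Big(1-\frac{C\log^2n}{d}\Big)\ge\frac{\varepsilon a}2.$$
Inactive rounds contribute zero. The total is at least $\varepsilon aT/4$, which is the bound in (a). ∎

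### B.4 Technical results

The following known results are used above.

**Fact 1 (Exponential weights).** Suppose $p_1$ is uniform, $p_{t+1,i}\propto p_{t,i}e^{-\eta\ell_{t,i}}$ and $\eta|\ell_{t,i}|\le1$. Then
$$\sum_t\langle p_t,\ell_t\rangle-\min_i\sum_t\ell_{t,i}\le\frac{\log N}\eta+\eta\sum_t\langle p_t,\ell_t^2\rangle.$$

**Fact 2 (Concentration).** Say that $S$ has variance proxy $b^2$ if $\mathbb Ee^{u(S-\mathbb ES)}\le e^{u^2b^2/2}$ for all real $u$. A sum of $s$ draws without replacement from numbers in $[-1,1]$ has variance proxy $s$ (Hoeffding, 1963). A function of a uniform element of $SO(n)$ that is $\Lambda$-Lipschitz in Frobenius norm has variance proxy $C\Lambda^2/n$ (Meckes, 2019, Chapter 5).

**Fact 3 (Uniform convexity; Ball et al., 1994).** For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$. Consequently, for a bounded mean-zero random matrix $U$,
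$$\mathbb E\|x+U\|_r^2\ge\|x\|_r^2+(r-1)\,\mathbb E\|U\|_r^2.$$

**Fact 4 (Variational bounds).** If $S$ has variance proxy $b^2$ under $q_0$, the Donsker–Varadhan formula gives $(\mathbb E_qS-\mathbb E_{q_0}S)^2\le2b^2\,\mathrm{KL}(q\|q_0)$. For any law $P_*$ that does not depend on $\theta$, $I(\theta;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid\theta}\|P_*)$.
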